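# The Label Complexity of Kernel Alignment Regret Bounds for Online Kernel Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liao and Li proposed online kernel selection algorithms for the hinge loss that train on a subsample of the data, with regret bounds depending on a kernel alignment. We determine, up to logarithmic factors, how small the subsample can be when labels are seen only on request. We consider $K$ normalized kernels and $T$ examples fixed in advance. Competitors have norm at most a constant $U\ge2$, in any kernel whose alignment is at most a known $A\le T$. The target regret $R$ lies between a large multiple of $\sqrt A$ and a small multiple of $A$. For proper learners the label complexity is $\tilde\Theta(AT/R^2)$, which is the trade-off stated by Liao and Li. For unrestricted learners it is $\tilde\Theta(A^2/R^2+\min\{T/R,\sqrt{KAT}/R,KA^2/R^2\})$ with high probability, but only $\tilde\Theta(A^2/R^2+\min\{T,KA\}/R)$ in expectation. High probability can therefore cost a polynomial factor. For suitable $K$ and $T$, a budget that gives expected regret $\tilde O(\sqrt A)$ forces every learner to suffer regret $\tilde\Omega(A^{3/4})$ with constant probability on some sequence.

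**Keywords:** Model selection · Online learning · Kernel method · Selective sampling.

## 1 Introduction

A suitable kernel should reduce both the loss of a learner and the amount of supervision it needs. In online kernel selection, the learner has $K$ candidate kernels and predicts the labels of $(\mathbf x_1,y_1),\dots,(\mathbf x_T,y_T)$ one at a time. Its predictions $p_t$ are compared with a ball $\mathbb H_i$ in the RKHS of the $i$-th kernel:

$$\mathrm{Reg}_T(\mathbb H_i)=\sum_{t=1}^T\ell(p_t,y_t)-\min_{f\in\mathbb H_i}\sum_{t=1}^T\ell(f(\mathbf x_t),y_t).$$

Liao and Li [11] stated high-probability bounds on this regret in terms of an alignment $A$, the variance of the signed feature vectors. Their first algorithm trains each kernel on about $T/K$ rounds, for regret $R\approx\sqrt{KA}$. Their second keeps about $\sqrt{TA}/\beta$ examples per kernel, for regret $R\approx\sqrt\beta(TA)^{1/4}$. Both subsamples have size about $AT/R^2$, which is all of $T$ at $R=\sqrt A$. Their paper ends by asking whether regret $\sqrt A$ is possible in time $O(A)$.

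We study the information-theoretic side of this question: on how many rounds must the learner be supervised? Instances and computation are free, and only labels are charged. Alignment is well suited to this question because, unlike a small competitor loss, it leaves a trace in the unlabeled data. The feature vectors gather around two antipodal points.

Under the assumptions of Section 2, we prove the following matching bounds. Logarithmic factors in the regret and in the number of labels are omitted.

| Learner and guarantee | Labels for regret $R$ | At $R\asymp\sqrt A$ |
|---|---|---|
| Proper, either guarantee | $N_{\rm pr}=\frac{AT}{R^2}$ | $T$ |
| Any learner, high probability | $N_{\rm hp}=\frac{A^2}{R^2}+\min\left\{\frac TR,\frac{\sqrt{KAT}}R,\frac{KA^2}{R^2}\right\}$ | $A+\min\left\{\frac T{\sqrt A},\sqrt{KT},KA\right\}$ |
| Any learner, expectation | $N_{\rm ex}=\frac{A^2}{R^2}+\frac{\min\{T,KA\}}R$ | $A+\min\left\{\frac T{\sqrt A},K\sqrt A\right\}$ |

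So no rule for requesting labels improves on $AT/R^2$ while the learner remains proper. Improper learners can remove the polynomial dependence on $T$. For them, on long sequences, the number of kernels multiplies the whole label cost if the bound must hold with high probability. In expectation, up to $A/R$ kernels come for free.

### 1.1 Related work

Li and Liao [9] obtained regret $O(\sqrt A+\sqrt{TA/B})$ with $B$ stored examples, and better bounds under exponential eigenvalue decay. In [10] they obtained an expected bound with leading term $A\sqrt{K/B}$. These algorithms read every label. Our lower bounds concern labels, and do not restrict the time or memory of such algorithms.

Label-efficient prediction goes back to Helmbold and Panizza [8]. Cesa-Bianchi, Lugosi and Stoltz [5] found the minimax regret with $N$ labels and gave small-loss bounds. The closest result to ours is by Mitra and Gopalan [13]. For experts with quadratic variation $Q$, they proved expected regret $\tilde O(\sqrt{QT/N})$ and a corresponding lower bound. Our first row is an analogue of that rate, and its lower bound uses the two-point method of this literature. Those papers have no unlabeled instances, and their bounds grow polynomially with $T$.

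Selective sampling does use instances. The margin-based rules of [4] have worst-case mistake bounds, with a label count that depends on the margins realized by the algorithm. Castro, Hellström and van Erven [3] bound the label count for experts under a stochastic gap assumption. Our budgets are fixed beforehand, and we make no stochastic assumption.

Audibert [1] showed that the progressive mixture rule, an improper estimator, is optimal in expectation but not in deviation. In his problem another estimator is optimal in both senses. The gap proved here applies to every learner.

## 2 Problem Setting

Let $\kappa_1,\dots,\kappa_K$ be kernels with $\kappa_i(\mathbf x,\mathbf x)=1$, feature maps $\phi_i$ and RKHSs $\mathcal H_i$. Let $\mathbb H_i=\{f\in\mathcal H_i:\|f\|\le U\}$ for a constant $U\ge2$. Labels lie in $\{-1,1\}$, and $\ell(p,y)=\max\{0,1-yp\}$. Write $z_{t,i}=y_t\phi_i(\mathbf x_t)$ and $\mu_i=\frac1T\sum_tz_{t,i}$.

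**Definition 1 (Alignment [11]).** The alignment of $\kappa_i$ is

$$\mathcal A_i=T-\frac1T\sum_{s,t}y_sy_t\kappa_i(\mathbf x_s,\mathbf x_t)=\sum_t\|z_{t,i}-\mu_i\|^2=\min_v\sum_t\|z_{t,i}-v\|^2 .$$

A sequence is *$A$-aligned* if $\min_i\mathcal A_i\le A$. On such a sequence, put

$$\mathrm{Reg}=\max_{i:\,\mathcal A_i\le A}\mathrm{Reg}_T(\mathbb H_i).$$

The sequence is fixed in advance. The learner knows the kernels and $T,U,A$. In round $t$ it sees $\mathbf x_t$, predicts $p_t\in\mathbb R$, and decides whether to request $y_t$. It suffers the loss in either case.

A learner has *budget* $N$ if it never requests more than $N$ labels. It is *proper* if, as in [11], $p_t=f_t(\mathbf x_t)$ for a possibly random $f_t\in\bigcup_i\mathbb H_i$ chosen before $\mathbf x_t$ is seen.

Throughout, we assume

$$1\le A\le T,\qquad C_0\sqrt A\le R\le A/C_0,\qquad C_0=1280(1+U).\tag{1}$$

For a confidence level $\delta\in(0,1)$, put

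$$\theta=R/A,\qquad\delta'=\delta/T^4,\qquad\Lambda=2\ln(K/\delta').$$

For bounds in expectation, take $\delta=1/2$. Constants in $O(\cdot)$ may depend on $U$, and $\tilde O(\cdot)$ also hides powers of $\Lambda$. The proofs are in the supplementary material below.

## 3 A Nearly Optimal High-probability Label Complexity

### 3.1 Warm-up

Request each label independently with probability $q=A/R^2$. Run importance-weighted gradient descent in every $\mathbb H_i$, and draw a kernel by multiplicative weights.

**Theorem 1.** *Under (1), there is a proper learner with budget $\tilde O(N_{\rm pr})$ such that, on every $A$-aligned sequence, $\mathrm{Reg}=\tilde O(R)$ both with probability at least $1-\delta$ and in expectation.*

*Remark 1.* We prove this independently of [11], because the reservoir estimate in its Lemma 1 fails as stated. Take $K=1$, identical instances, $y_1=-1$, and all other labels positive, so that $\mathcal A_1\le4$. With probability $M/T$, the first example never leaves a reservoir of size $M$. The reservoir mean then errs by at least $1/M$ at every $t\ge2M$. For $M=\lceil\ln T\rceil$, the total squared error is $\Omega(T/\ln^2T)$, whereas the lemma with $\delta=1/T$ asserts $O(\ln T)$.

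### 3.2 An Algorithm with Fewer Labels

The plan is to build a cheap binary predictor with $\tilde O(A)$ mistakes, and then learn when to deviate from it. Predict $0$ in round 1. Treat each epoch $E=\{n+1,\dots,\min\{2n,T\}\}$, for $n=1,2,4,\dots$, separately.

**Anchors.** Let $\mathrm{dist}(v,v')=\min\{\|v-v'\|,\|v+v'\|\}$. For each kernel, choose $v_i\in\{\phi_i(\mathbf x_1),\dots,\phi_i(\mathbf x_n)\}$ minimizing $\sum_{s\le n}\mathrm{dist}(v_i,\phi_i(\mathbf x_s))^2$. This uses no labels. The $2K$ pairs $(i,v)$ with $v=\pm v_i$ are the *anchors*. Each anchor defines

$$h_t=\mathrm{sign}\langle v,\phi_i(\mathbf x_t)\rangle,\qquad\xi_t=h_t\phi_i(\mathbf x_t)-v,$$

where $\mathrm{sign}(0)=1$.

**The vote.** We run weighted majority [12] on sampled rounds. An anchor with $j$ recorded errors has weight $2^{-j}$, and it is alive while $j\le16+\Lambda$. Let $\bar h_t$ be the weighted majority of the living anchors' predictions. If they disagree, request the label with probability $1/A$ and record their errors. The vote uses only its own coins and requests.

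**Deviations.** We predict $p_t=\bar h_t(1+d_t)$. With $b_t=\bar h_ty_t$, the gain over predicting $\bar h_t$ is

$$\Gamma(d_t,b_t)=\ell(1,b_t)-\ell(1+d_t,b_t).$$

Let $\tau_0=\min\{1,8\sqrt{A/|E|}\}$. A *candidate* $c$ is an anchor together with a threshold $\tau\in\{\tau_0,2\tau_0,4\tau_0,\dots\}\cap(0,1]$. There are $k\le2K(1+\log_2T)$ candidates. Let $E_\tau=E$ if $\tau=\tau_0$, and $E_\tau=\{t\in E:\|\xi_t\|\ge\tau\}$ otherwise. Define

$$\chi_t=(\xi_t,\tau)\,\mathbb I[t\in E_\tau],\qquad\psi_{t,c}=\tfrac12\big(\bar h_th_t\chi_t,\ \mathbb I[h_t\ne\bar h_t]\big).$$

Put $a=C_1A\Lambda$ for a large absolute constant $C_1$, and put $\bar R=a\theta$ and $W=9U$. Replace $\psi_{t,c}$ by $0$ if its norm is below $\theta$, or if keeping it would make $\sum_{s\le t}\|\psi_{s,c}\|^2$ exceed $a$. Since $\|\xi_t\|^2\le2$, the norms $r_{t,c}=\|\psi_{t,c}\|$ satisfy

$$r_{t,c}\in\{0\}\cup[\theta,1],\qquad\sum_tr_{t,c}^2\le a.\tag{2}$$

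It will suffice to compete with the gains

$$G(c,w)=\sum_t\Gamma(W\langle w,\psi_{t,c}\rangle,b_t),\qquad\|w\|\le1.$$

**Sampling.** Two difficulties remain.

(i) Controlling the estimation variance of each candidate separately would cost $A^2/R^2$ labels per candidate.

(ii) The hinge loss may have a nonzero gradient on many more than $A$ rounds, and each such round adds variance.

For (i), the request probability has two terms. The first is proportional to $\rho_t=\max_cr_{t,c}$, and is a label-free version of the sampling rule in [11]. The second is a shared allowance, which a distribution $\nu_t$ moves towards candidates with large observed variance. Learning a sampling mixture online is also the idea of [2].

For (ii), we add a small margin to every candidate's output. This produces a negative regret term that cancels the added variance.

Candidates are combined by Prod [6], with a heavy prior on the zero deviation, as in [14]. We call the procedure VAS (Variance-Allocating Sampler). Below, $\Pi$ is projection onto the unit ball.

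**Algorithm 1: VAS**

*Initialization:* $\eta=1/(11\Lambda\bar R)$, $V_0=4\bar R^2$ and $\pi_{1,0}=1-\delta'$. For $c\in[k]$, set $w_{1,c}=0$, $\pi_{1,c}=\delta'/k$ and $\nu_{1,c}=1/k$.

On rounds with $\rho_t=0$, output $0$ and do nothing else. Number the other rounds $t=1,2,\dots$, and on each of them:

1. Set $e_{t,0}=0$, $e_{t,c}=\theta+\langle w_{t,c},\psi_{t,c}\rangle$ and $e_t=\sum_{c=0}^k\pi_{t,c}e_{t,c}$. Output $d_t=We_t$.
2. Set $m_t=\sum_c\nu_{t,c}r_{t,c}^2$ and $q_t=(\rho_t+m_t/\theta)/(2\bar R)$.
3. Draw $Z_t\sim\mathrm{Ber}(q_t)$, and request the label if $Z_t=1$.
4. Set $\hat g_t=Z_tg_t/q_t$, where $g_t=b_t\,\mathbb I[b_t(1+d_t)<1]$.
5. Update $w_{t+1,c}=\Pi(w_{t,c}+\eta\hat g_t\psi_{t,c})$ and $\pi_{t+1,c}\propto\pi_{t,c}(1+\eta\hat g_te_{t,c})$.
6. Update $V_t=V_{t-1}+\hat g_t^2m_t$ and $\nu_{t+1,c}\propto\nu_{t,c}\exp\big((\hat g_t^2/V_t-1/a)\,r_{t,c}^2\big)$.

Here $q_t\le1$, because $\bar R\ge\bar R\theta\ge1$.

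### 3.3 Regret Bound and Label Complexity

The first lemma justifies the reduction to deviations.

**Lemma 1.** *Fix an epoch $E$, a kernel with $\mathcal A_i\le A$, and $f\in\mathbb H_i$. With probability at least $1-3\delta'$, the vote requests $O(\Lambda\min\{K,T/A\})$ labels and makes at most $a$ mistakes, and some candidate $c$ and some $\|w\|\le1$ satisfy*

$$\sum_{t\in E}\ell(\bar h_t,y_t)-G(c,w)\le\sum_{t\in E}\ell(f(\mathbf x_t),y_t)+W\bar R.$$

**Lemma 2.** *Run VAS on a fixed sequence of at most $T$ rounds that satisfies (2) and has at most $a$ negative $b_t$. Then $|d_t|\le2W\rho_t$, and:*

*(a) With probability at least $1-\delta'$, it requests at most $\sum_t\rho_t/\bar R+3\Lambda/\theta^2$ labels.*

*(b) For fixed $c$ and $\|w\|\le1$, with probability at least $1-3\delta'$,*
$$\sum_t\Gamma(d_t,b_t)\ge G(c,w)-O(\Lambda^2\bar R).$$

*(c) $\mathbb E\sum_t\Gamma(d_t,b_t)\ge-22W\Lambda\bar R\delta'$.*

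Running one copy of VAS per epoch gives the following.

**Theorem 2.** *Under (1), there is a learner with budget $\tilde O(N_{\rm hp})$ such that, on every $A$-aligned sequence, $\mathrm{Reg}=\tilde O(R)$ with probability at least $1-\delta$.*

For one kernel, the budget is $\tilde O(A^2/R^2)$. Up to logarithms, this saves a factor $T/A$ over the subsample sizes in [9, 11] and over rates of the form in [13].

## 4 Regret-Label Trade-off

### 4.1 Expected Regret Bound

Suppose that a competitor deviates from the vote by only $\epsilon$. An improper learner can magnify the deviation, and hence the gain, by about $1/\epsilon$. To match that competitor on average, it therefore suffices to follow it with probability about $\epsilon$.

Let $J=\lfloor\log_2(1/\theta)\rfloor+1$ and $\epsilon_j=2^{-j}/(2WJ)$. Call a round *large* if $\rho_t>\epsilon_0$, and *small* otherwise. In each epoch, proceed as follows.

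- One copy of VAS handles the large rounds.
- For $j=0,\dots,J-1$, split the candidates into $2^j$ possibly empty groups of size at most $\lceil k2^{-j}\rceil$. Choose one group $\mathcal G_j$ uniformly at random.
- On small rounds, copy $j$ of VAS receives the vectors $\psi_{t,c}\,\mathbb I[c\in\mathcal G_j,\ \epsilon_{j+1}<r_{t,c}\le\epsilon_j]$ and produces $d_t^{(j)}$. It updates using its own output and its own requests.
- On small rounds, the learner uses $d_t=\sum_j2^jd_t^{(j)}$.

**Theorem 3.** *Under (1), there is a learner with budget $\tilde O(N_{\rm ex})$ such that $\mathbb E[\mathrm{Reg}]=\tilde O(R)$ on every $A$-aligned sequence.*

The budget holds on every run. Only the regret is averaged.

### 4.2 Lower Bounds

**Theorem 4.** *Assume (1). For each statement below there are $K$ normalized kernels, known to the learner, for which it holds.*

*(i) Every proper learner with budget at most $10^{-4}N_{\rm pr}$ has $\mathbb P[\mathrm{Reg}\ge R/200]\ge1/4$ on some $A$-aligned sequence. It also has $\mathbb E[\mathrm{Reg}]\ge R/200$ on some $A$-aligned sequence.*

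*(ii) Every learner with budget at most $10^{-4}N_{\rm hp}$ has $\mathbb P[\mathrm{Reg}\ge R/2]\ge1/4$ on some $A$-aligned sequence.*

*(iii) Every learner with budget at most $10^{-4}N_{\rm ex}$ has $\mathbb E[\mathrm{Reg}]\ge R/3$ on some $A$-aligned sequence.*

*In (ii) and (iii), each kernel is a Gaussian kernel on its own set of coordinates.*

The example behind (ii) hides one negative block among many positive blocks. Each block lies at distance about $\epsilon$ from the main cluster in one kernel, and inside the cluster in all the others. A block of length $R/\epsilon$ is worth $R$ to the competitor, but a positive block uses only about $\epsilon R$ of the alignment. There is thus room for about $\min\{T\epsilon/R,\ KA/(\epsilon R)\}$ blocks. Optimizing $\epsilon$ gives the three terms in the minimum defining $N_{\rm hp}$.

**Corollary 1.** *Let $A\to\infty$, $K=\lceil\sqrt A\rceil$ and $T=\lceil A^{5/2}\rceil$. The worst-case number of labels needed for regret $\tilde O(\sqrt A)$ is $\tilde\Theta(A)$ in expectation, $\tilde\Theta(A^{3/2})$ with probability $0.9$, and $\tilde\Theta(A^{5/2})$ for proper learners.*

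*With budget $\tilde O(A)$, in the worst case every learner suffers regret $\tilde\Omega(A^{3/4})$ with probability at least $1/4$. Every proper learner suffers regret $\Omega(A)$ with that probability.*

*Remark 2 (small loss cannot replace alignment).* Let $U\ge4$. In the block example of Supplement F, take $K=1$, $\epsilon^2=1/2$, $s=\lceil R\rceil$ and $m=\lfloor T/s\rfloor$. The competitor $u/\gamma-2o_j/\epsilon$ has norm $\sqrt{10}$ and loss zero. The same argument shows that regret at most $R/2$ still needs $\Omega(T/R)$ labels. The removal of the horizon in Theorem 2 therefore depends on alignment itself, and does not follow from the loss bound that alignment implies.

## 5 Conclusion

We determined the label complexity of kernel alignment regret, up to logarithms, for normalized kernels, oblivious sequences, constant $U\ge2$ and a known alignment bound. The trade-off $AT/R^2$ is optimal for proper learners. Improper learners do better, and for them high-probability and expected guarantees differ polynomially. The optimal dependence on $U$, and the cost of not knowing $A$, remain open.

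# Supplementary Material

## A Standard Tools

The facts in this section are standard; see [6, 7, 15].

Consider iterates that start at $w_1=0$, move by $\eta v_t$, and are projected onto a ball centered at $0$. Every $w$ in that ball satisfies

$$\sum_t\langle w-w_t,v_t\rangle\le\frac{\|w\|^2}{2\eta}+\frac\eta2\sum_t\|v_t\|^2.\tag{3}$$

If $\pi_{t+1,c}\propto\pi_{t,c}(1+X_{t,c})$ with $|X_{t,c}|\le1/2$, then multiplying the normalizers gives

$$\sum_t\ln\Big(1+\sum_{c'}\pi_{t,c'}X_{t,c'}\Big)\ge\ln\pi_{1,c}+\sum_t\ln(1+X_{t,c}).\tag{4}$$

We use $x-x^2\le\ln(1+x)\le x$ for $|x|\le1/2$.

**Lemma 3.** *Let $(X_t)$ be adapted, and let $\bar X=\sum_t\mathbb E[X_t\mid\text{past}]$. Each inequality below holds with probability at least $1-\delta'$.*

*(a) If $0\le X_t\le B$ and $\lambda\in(0,1]$ is fixed, then*
$$\sum_tX_t\le(1+\lambda)\bar X+\frac{B\Lambda}\lambda,\qquad\bar X\le(1+\lambda)\sum_tX_t+\frac{2B\Lambda}\lambda.$$

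*(b) If $|X_t|\le1/2$, then $\sum_t\ln(1+X_t)\le\bar X+\Lambda$.*

*Proof.* For (a), scale to $B=1$. On $[0,1]$ we have $e^{\lambda x}\le1+(\lambda+\lambda^2)x$ and $e^{-\lambda x}\le1-\frac\lambda{1+\lambda}x$. Hence $\exp(\lambda\sum X_t-(\lambda+\lambda^2)\bar X)$ and $\exp(\frac\lambda{1+\lambda}\bar X-\lambda\sum X_t)$ have expectation at most 1. For (b), so does $e^{-\bar X}\prod(1+X_t)$. Apply Markov's inequality and $\Lambda\ge\ln(1/\delta')$. ∎

We take $\lambda=1$ unless stated otherwise.

**Hard budgets.** Each upper-bound proof excludes at most $T$ events, each of probability at most $\delta'$. Outside them, the number of requests is at most a number known in advance. If another request would exceed that number, the learner stops requesting and predicts $0$ from then on. This enforces the budget on every run. Losses are $O(1)$ per round, so the excluded events contribute $O(T^2\delta')=O(1)$ to the expected regret.

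## B Proof of Theorem 1

Let $Z_t\sim\mathrm{Ber}(q)$ indicate a request, and note that $1/q=R\theta$. For each kernel, put

$$\ell_{t,i}=\ell(f_{t,i}(\mathbf x_t),y_t),\qquad\hat\ell_{t,i}=\frac{Z_t}q\ell_{t,i},\qquad\hat g_{t,i}=\frac{Z_t}q\,y_t\,\mathbb I[y_tf_{t,i}(\mathbf x_t)<1].$$

Start from $f_{1,i}=0$, and obtain $f_{t+1,i}$ by projecting $f_{t,i}+\hat g_{t,i}\phi_i(\mathbf x_t)/R$ onto $\mathbb H_i$. Run Prod with a uniform prior and $X_{t,i}=-\hat\ell_{t,i}/(2(1+U)R)\in[-\theta/2,0]$. Play $f_{t,I_t}$ with $I_t\sim\pi_t$. By Lemma 3(a), there are at most $2qT+\Lambda$ requests.

Fix the kernel $i$ and the competitor $f^*$ that attain $\mathrm{Reg}$, and let $L^*$ be the loss of $f^*$. These do not depend on the learner's coins. With $M=\sum_t|\hat g_{t,i}|$, inequality (3) gives, for every $f\in\mathbb H_i$,

$$\sum_t\hat g_{t,i}\big(f(\mathbf x_t)-f_{t,i}(\mathbf x_t)\big)\le\frac{U^2R}2+\frac{\theta M}2.\tag{5}$$

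Let $v$ be a unit vector with $\langle v,\mu_i\rangle=\|\mu_i\|$. Its loss is $T(1-\|\mu_i\|)\le\mathcal A_i$. Hence $L^*\le A$ and $\sum_t\|z_{t,i}-v\|^2\le2A$.

Take $f=2v$ in (5). Whenever $\hat g_{t,i}\ne0$,

$$y_t\big(f(\mathbf x_t)-f_{t,i}(\mathbf x_t)\big)\ge2\langle v,z_{t,i}\rangle-1=1-\|z_{t,i}-v\|^2.$$

Therefore $M\le U^2R+2\sum_tZ_t\|z_{t,i}-v\|^2/q$, which is $O(A\Lambda)$ by Lemma 3(a). Convexity and (5) with $f=f^*$ now yield

$$\sum_t\hat\ell_{t,i}\le\hat L^*+O(R\Lambda),\qquad\text{where }\hat L^*=\sum_t\frac{Z_t}q\ell(f^*(\mathbf x_t),y_t).$$

Write $x\preceq y$ for $x\le(1+\theta)y+O(R\Lambda)$. Then

$$\sum_t\ell_{t,I_t}\preceq\sum_t\langle\pi_t,\ell_t\rangle\preceq\sum_t\langle\pi_t,\hat\ell_t\rangle\preceq\sum_t\hat\ell_{t,i},\qquad\hat L^*\preceq L^*.$$

The third step is (4). The other three are Lemma 3(a) with $\lambda=\theta$ and $B=(1+U)R\theta$. The learner's loss is thus at most $(1+\theta)^4L^*+O(R\Lambda)=L^*+O(R\Lambda)$. ∎

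## C Proof of Lemma 1

**A good anchor.** The function $\mathrm{dist}$ is a pseudometric, and $\sum_{s\le n}\mathrm{dist}(\mu_i,\phi_i(\mathbf x_s))^2\le A$. Some $\phi_i(\mathbf x_s)$ is therefore within $\sqrt{A/n}$ of $\mu_i$. By Minkowski's inequality, its value in the objective defining $v_i$ is at most $4A$. A second application gives $\sqrt n\,\mathrm{dist}(v_i,\mu_i)\le3\sqrt A$.

Since $|E|\le n$, one choice of $v=\pm v_i$ satisfies $\sum_{t\in E}\|z_{t,i}-v\|^2\le16A$. Fix this anchor. We have $\|\xi_t\|\le\|z_{t,i}-v\|$, and $h_t\ne y_t$ implies $\|z_{t,i}-v\|^2\ge2$. Hence

$$\sum_{t\in E}\|\xi_t\|^2\le16A,\qquad|\{t\in E:h_t\ne y_t\}|\le8A.\tag{6}$$

**The vote.** Some anchor is always alive, since on every requested round a living anchor is right. By (6) and Lemma 3(a), the good anchor records at most $16+\Lambda$ errors and stays alive.

The living weight starts at $2K$ and remains at least $2^{-16-\Lambda}$. It loses at least a quarter of its value on each requested round with a wrong vote, so there are $O(\Lambda)$ such rounds. By Lemma 3(a), the vote makes $O(A\Lambda)$ mistakes on rounds with disagreement. It makes at most $8A$ mistakes on unanimous rounds. For large $C_1$, the total is at most $a$.

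Every request charges an error to a living anchor, so there are at most $2K(17+\Lambda)$ requests. By Lemma 3(a), there are also at most $2T/A+\Lambda$.

**Replacing the competitor.** Put $\alpha=\langle f,v\rangle-1$, so that

$$h_tf(\mathbf x_t)=1+\alpha+\langle f,\xi_t\rangle.$$

Let $\tau$ be the smallest number $2^j\tau_0$, $j\ge0$, with $|\alpha|\le4U\tau$. Let $\omega=(f,\alpha/\tau)$, so $\|\omega\|^2\le17U^2$. The prediction $h_t(1+\langle\omega,\chi_t\rangle)$ equals $f(\mathbf x_t)$ on $E_\tau$, and equals $h_t$ elsewhere. We claim that its total loss on $E$ is at most that of $f$.

This is immediate if $\tau=\tau_0$. Otherwise $2U\tau<|\alpha|\le2U$, so $\tau<1$ is an admissible threshold. Also $\tau_0<1/2$, which gives $|E|>256A$. Outside $E_\tau$ we have $|\langle f,\xi_t\rangle|\le|\alpha|/2$. There are two cases.

- If $\alpha>0$, then outside $E_\tau$ the value $h_t$ is $f(\mathbf x_t)$ clipped to $[-1,1]$. Clipping does not increase the loss.
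- If $\alpha<0$, replacing $f(\mathbf x_t)$ by $h_t$ saves at least $|\alpha|/2$ when $h_t=y_t$, and costs at most $3|\alpha|/2$ otherwise. By (6), $|E_\tau|\le16A/(2\tau_0)^2=|E|/16$. So at least $232A$ rounds save, and at most $8A$ rounds cost.

The claim follows.

Let $c$ be this anchor with this threshold, and let $w=\frac2W(\omega,-2)$. Then $\|w\|\le1$, and before any vectors are replaced by zero,

$$\bar h_t\big(1+W\langle w,\psi_{t,c}\rangle\big)=h_t\big(1+\langle\omega,\chi_t\rangle\big).$$

By (6), $\sum_t\|\chi_t\|^2\le16A+\tau^2|E_\tau|\le80A$. Moreover, $h_t\ne\bar h_t$ on at most $8A+a$ rounds. Hence $\sum_t\|\psi_{t,c}\|^2\le(88A+a)/4\le a$, and the cap never affects $c$.

Zeroing a vector of norm below $\theta$ loses no gain if $b_t=1$, and loses at most $W\theta$ if $b_t=-1$. The total cost is at most $W\theta a=W\bar R$. ∎

## D Proof of Lemma 2

Rounds with $\rho_t=0$ contribute nothing. On the other rounds $\rho_t\ge\theta$, so $|e_{t,c}|\le2\rho_t$ and $|d_t|\le2W\rho_t$. The choice of $q_t$ gives

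$$|\hat g_t|\rho_t\le2\bar R,\qquad|\hat g_t|m_t\le2\bar R\theta.\tag{7}$$

In particular, $|\eta\hat g_te_{t,c}|\le4\eta\bar R\le1/2$. Put $M=\sum_t|\hat g_t|$ and $S_c=\sum_t\hat g_t^2r_{t,c}^2$, and let $V$ be the last value of $V_t$.

**The variance allocation.** Both $\hat g_t^2r_{t,c}^2/V_t$ and $r_{t,c}^2/a$ lie in $[0,1]$. For $x,y\in[0,1]$ we have $e^{x-y}\le1+2x-y/2$. The normalizer in step 6 is therefore at most

$$1+\frac{2\hat g_t^2m_t}{V_t}-\frac{m_t}{2a}.$$

Since $m_t\le\rho_t^2$, inequality (7) gives $\sum_t\hat g_t^2m_t/V_t\le\ln(V/V_0)\le\ln(1+T)$. The final weight of each candidate is at most 1. Taking logarithms and using (2), we obtain for every $c$

$$\frac{S_c}V+\frac1{2a}\sum_tm_t\le1+\ln k+2\ln(1+T)\le\Lambda.$$

By (7), $V\le4\bar R^2+2\bar R\theta M$. Thus, on every run,

$$\sum_tm_t\le2a\Lambda,\qquad S_c\le\Lambda\big(4\bar R^2+2\bar R\theta M\big).\tag{8}$$

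**Part (a).** By (8), $\sum_tq_t\le\sum_t\rho_t/(2\bar R)+\Lambda/\theta^2$. Apply Lemma 3(a).

**Part (b).** Convexity of the hinge loss gives, for every real $d$,

$$\Gamma(d,b_t)-\Gamma(d_t,b_t)\le g_t(d-d_t).\tag{9}$$

With $u_t=\langle w,\psi_{t,c}\rangle$, it suffices to bound $\sum_tg_t(u_t-e_t)$. We combine four estimates.

First, Lemma 3(b) with $X_t=-\eta\hat g_tu_t$ gives
$$\sum_tg_tu_t\le\sum_t\hat g_tu_t+\eta S_c+\frac\Lambda\eta.$$

Second, (3) gives
$$\sum_t\hat g_tu_t\le\sum_t\hat g_te_{t,c}-\theta\sum_t\hat g_t+\frac1{2\eta}+\frac\eta2S_c.$$

Third, (7) and $\theta\le\rho_t$ imply $\sum_t\hat g_t^2e_{t,c}^2\le2S_c+4\bar R\theta M$. Also $\ln(k/\delta')\le\Lambda$. So (4), followed by Lemma 3(b) with $X_t=\eta\hat g_te_t$, gives
$$\sum_t\hat g_te_{t,c}\le\sum_tg_te_t+\eta\big(2S_c+4\bar R\theta M\big)+\frac{2\Lambda}\eta.$$

Fourth, $|\hat g_t|\le2\bar R/\theta=2a$, and at most $a$ of the $b_t$ are negative. Lemma 3(a) gives
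$$\sum_t\hat g_t=M-2\sum_{t:\,b_t=-1}|\hat g_t|\ge M-4a(1+\Lambda).$$

Combining these estimates and using (8),

$$\sum_tg_t(u_t-e_t)\le\frac{4\Lambda}\eta+14\eta\Lambda\bar R^2+4\bar R(1+\Lambda)+\big(11\eta\Lambda\bar R-1\big)\theta M.$$

The coefficient of $M$ is zero, and the remaining terms are $O(\Lambda^2\bar R)$.

**Part (c).** Inequality (4) with $c=0$ gives $\eta\sum_t\hat g_te_t\ge\ln(1-\delta')\ge-2\delta'$. Inequality (9) with $d=0$ gives $\Gamma(d_t,b_t)\ge Wg_te_t$. Take expectations. ∎

## E Proofs of Theorems 2 and 3

Fix the competitor attaining $\mathrm{Reg}$. There are $O(\log T)$ epochs, so it suffices to treat one. Condition on coins of the vote for which Lemma 1 holds, and take $(c,w)$ from that lemma. The vectors $\psi_{t,c'}$ and the labels $b_t$ are now fixed. The regret in the epoch is at most

$$G(c,w)-\sum_t\Gamma(d_t,b_t)+W\bar R,\qquad\text{where }\bar R=C_1\Lambda R.\tag{10}$$

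The vote fits both budgets, since $\min\{K,T/A\}\le N_{\rm ex}\le N_{\rm hp}$.

**Theorem 2.** Lemma 2(b) bounds (10) by $\tilde O(R)$. By (2), $\sum_t\rho_t^2\le ka$, and every nonzero $\rho_t$ lies in $[\theta,1]$. Hence

$$\sum_t\rho_t\le\min\{T,\ \sqrt{kaT},\ ka/\theta\}.$$

Lemma 2(a) then gives $\tilde O(N_{\rm hp})$ requests. ∎

**Theorem 3.** On small rounds, $|2^jd_t^{(j)}|\le2^j\cdot2W\epsilon_j=1/J$, so $|d_t|\le1$. For $|d|\le1$ we have $\Gamma(d,1)=\min\{d,0\}$ and $\Gamma(d,-1)=-d$. Both functions are superadditive and positively homogeneous, so

$$\Gamma(d_t,b_t)\ge\sum_j2^j\,\Gamma(d_t^{(j)},b_t).$$

Since $\epsilon_J<\theta$, we can write $G(c,w)=G_{\rm large}+\sum_{j<J}G_j$. Here $G_j$ collects the small rounds with $\epsilon_{j+1}<r_{t,c}\le\epsilon_j$.

By Lemma 2(b), the copy on large rounds has expected gain at least $G_{\rm large}-\tilde O(R)$. The event $c\in\mathcal G_j$ has probability $2^{-j}$. Given this event, copy $j$ has expected gain at least $G_j-\tilde O(R)$. Given its complement, Lemma 2(c) applies. As $2^j\le1/\theta\le T$,

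$$2^j\,\mathbb E\sum_t\Gamma(d_t^{(j)},b_t)\ge G_j-\tilde O(R)-22W\Lambda\bar R\,2^j\delta'=G_j-\tilde O(R).$$

Summing over $j$ bounds the expectation of (10) by $\tilde O(R)$.

It remains to count labels. For every copy, the sum of the largest input norms is at most $T$. For the copy on large rounds, it is also at most $ka/\epsilon_0$. For copy $j$, whichever group is chosen, it is also at most

$$\frac{\lceil k2^{-j}\rceil\,a}{\epsilon_{j+1}}\le4WJ\Big(k+\frac1\theta\Big)a.$$

By Lemma 2(a), each copy requests $\tilde O(\min\{T/R,K/\theta\}+1/\theta^2)=\tilde O(N_{\rm ex})$ labels. ∎

## F Proofs of Theorem 4 and Corollary 1

Note that (1) implies $A\ge C_0^4$, with $C_0\ge3840$.

**Lemma 4.** *Draw a uniform sign $\sigma$, and then a random sequence. Let $P_\sigma$ be the law of the learner's coins and observations in the first $n$ rounds. Suppose that $\mathrm{KL}(P_1\|P_{-1})\le1/50$, and that the sequence is $A$-aligned with probability at least $0.99$. Suppose also that, whenever it is $A$-aligned,*

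$$\mathrm{Reg}\ge G(1-\sigma S)+\zeta,$$

*where $G>0$ is a constant, $S\in[-1,1]$ is determined by those coins and observations, and $\mathbb E\zeta^2\le(G/20)^2$.*

*Then some $A$-aligned sequence has $\mathbb P[\mathrm{Reg}\ge G/2]\ge1/4$, and some $A$-aligned sequence has $\mathbb E[\mathrm{Reg}]\ge G/3$.*

*Proof.* Pinsker's inequality bounds the total variation distance by $0.1$. Hence $\mathbb P[\sigma S\le0]\ge0.45$. Also $\mathbb P[|\zeta|>G/2]\le0.01$ and $\mathbb E|\zeta|\le G/20$. Since $1-\sigma S\ge0$,

$$\mathbb P[\text{aligned},\ \mathrm{Reg}\ge G/2]\ge0.43,\qquad\mathbb E\big[\mathrm{Reg}\cdot\mathbb I[\text{aligned}]\big]\ge0.44G-0.05G.$$

Average over sequences. ∎

In both applications, the law of the instances does not depend on $\sigma$. By the chain rule, the KL divergence is then at most the budget $N$ times the largest divergence of one label given its instance.

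### Proper learners

Let every kernel be the inner product on the unit circle. Put $u=(1,0)$, $u_\pm=(1/2,\pm\sqrt3/2)$ and $\beta=A/(32T)$. Draw the examples independently:

- $(u_+,1)$ and $(u_-,1)$ with probability $\beta$ each;
- $(u,-1)$ with probability $\beta(1+\sigma\theta)$;
- $(u,1)$ otherwise.

The number of examples other than $(u,1)$ has mean and variance at most $A/8$. Each contributes at most 4 to $\sum_t\|z_{t,i}-u\|^2$. By Chebyshev's inequality, the sequence is $A$-aligned with probability at least $1-8/A$.

By convexity and symmetry, a hypothesis $(\alpha,\alpha')$ has expected loss at least

$$F(\alpha)=2\beta(1-\alpha/2)_++\beta(1+\sigma\theta)(1+\alpha)_++(1-3\beta-\sigma\beta\theta)(1-\alpha)_+,$$

with equality if $\alpha'=0$. This function decreases for $\alpha\le1$, increases for $\alpha\ge2$, and has slope $\sigma\beta\theta$ in between.

Take the competitor $((3-\sigma)/2,\,0)$. Let $\bar\alpha_t$ be the first coordinate of $f_t$ clipped to $[1,2]$, and put $s_t=3-2\bar\alpha_t$. Since $f_t$ is chosen before the example, the conditional expected regret in round $t$ is at least $\beta\theta(1-\sigma s_t)/2$.

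Apply Lemma 4 with $n=T$, $S=\frac1T\sum_ts_t$ and $G=T\beta\theta/2=R/64$. Let $\zeta$ be the martingale part of the regret against this competitor. Each loss difference has magnitude at most $1+U$. Given $\sigma$ and the past, it takes one fixed value except with probability at most $4\beta$. Thus

$$\mathbb E\zeta^2\le16\beta T(1+U)^2\le(G/20)^2.$$

Only labels at $u$ are informative. They are negative with probability $\beta(1+\sigma\theta)/(1-2\beta)$. Bounding KL by $\chi^2$ gives at most $16\beta\theta^2=R^2/(2AT)$ per label. Lemma 4 therefore applies whenever $N\le N_{\rm pr}/25$, which proves (i).

### The term $A^2/R^2$

Take any normalized kernels, and let all instances equal $\mathbf x$. Put $n=\lfloor A/4\rfloor$ and $\Delta=R/n\le5R/A$. The first $n$ labels are independent with mean $\sigma\Delta$, and all later labels equal $\sigma$. Every alignment is at most $4n\le A$.

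Let $s_t$ be $p_t$ clipped to $[-1,1]$. Comparing with $\sigma\phi_1(\mathbf x)$ gives

$$\mathrm{Reg}\ge\sum_{t\le n}y_t(\sigma-s_t)=R\Big(1-\frac\sigma n\sum_{t\le n}s_t\Big)+\sum_{t\le n}(y_t-\sigma\Delta)(\sigma-s_t).$$

The last sum has second moment at most $4n\le(R/20)^2$. Each of the first $n$ labels has divergence $\Delta\ln\frac{1+\Delta}{1-\Delta}\le4\Delta^2$. Lemma 4 with $G=R$ gives the conclusions of (ii) and (iii) whenever

$$N\le\frac{A^2}{5000R^2}.\tag{11}$$

### The block example

Fix $\epsilon\in[18R/A,\,1/2]$, and put

$$\gamma=\sqrt{1-\epsilon^2},\qquad s=\lceil R/\epsilon\rceil,\qquad m=\Big\lfloor\min\Big\{\frac Ts,\frac{KA}{4\epsilon^2s}\Big\}\Big\rfloor.$$

Then $s\le2R/\epsilon\le A/9$, and

$$m+1>\min\Big\{\frac{T\epsilon}{2R},\frac{KA}{8\epsilon R}\Big\}.\tag{12}$$

Partition the coordinates $[m]$ into sets $B_1,\dots,B_K$, each of size at most $m/K+1$. Define

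$$\kappa_i(\mathbf x,\mathbf x')=\exp\Big(-\tfrac12\sum_{j\in B_i}(x_j-x'_j)^2\Big).$$

An empty set may be given a dummy coordinate that is always zero.

The instances consist of $m$ blocks followed by copies of $\mathbf 0$. Block $j$ contains $s$ copies of $\mathbf x^j=\sqrt{-2\ln\gamma}\;\mathbf e_j$. In the sequence $\mathcal I^j$, block $j$ is labeled $-1$ and everything else is labeled $+1$.

Let $i$ be the kernel with $j\in B_i$, and put $u=\phi_i(\mathbf 0)$. For distinct $l,l'\in B_i$, we have $\kappa_i(\mathbf 0,\mathbf x^l)=\gamma$ and $\kappa_i(\mathbf x^l,\mathbf x^{l'})=\gamma^2$. Hence $\phi_i(\mathbf x^l)=\gamma u+\epsilon o_l$, where $u$ and the $o_l$ are orthonormal. All other instances map to $u$. On $\mathcal I^j$,

$$\mathcal A_i\le\sum_t\|z_{t,i}-u\|^2\le2\epsilon^2s\Big(\frac mK+1\Big)+4s\le\frac A2+\frac92s\le A.$$

The competitor $u/\gamma-o_j$ has squared norm at most $7/3$. Its value is $1-\epsilon$ on block $j$ and at least 1 elsewhere, so its loss is $(2-\epsilon)s$. In particular, $\mathrm{Reg}\ge-2s$ on every run.

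Fix the learner's coins, and run it on these instances with all labels positive. Let $D_l$ be its loss on block $l$. If it requests no label in block $j$, it makes the same predictions on $\mathcal I^j$. Since $\ell(p,1)+\ell(p,-1)\ge2$, its regret on $\mathcal I^j$ is then at least

$$\epsilon s-D_j+\sum_{l\ne j}D_l.$$

This is at least $\epsilon s$ unless $j$ is the unique maximizer of $D_j$. At most $N$ blocks receive a request. For uniformly random $j$, therefore,

$$\mathbb P[\mathrm{Reg}\ge\epsilon s]\ge1-\frac{N+1}m,\qquad\text{where }\epsilon s\ge R.\tag{13}$$

**Part (ii).** Put $H=N_{\rm hp}-A^2/R^2$, so that $H\ge A/R\ge C_0$. If $N\le10^{-4}N_{\rm hp}$ and (11) fails, then $N\le H/5000$.

Choose $\epsilon$ as the point of $[18R/A,1/2]$ nearest to $\sqrt{KA/T}$. There are two cases.

- If $\epsilon\ge\sqrt{KA/T}$, the minimum in (12) is its second term. This equals $\sqrt{KAT}/(8R)$ or $KA^2/(144R^2)$.
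- Otherwise $\epsilon=1/2$ and $KA>T/4$, so the minimum is at least $T/(16R)$.

In both cases $m\ge H/144-1\ge H/150$, while $N+1\le H/500$. By (13), some $\mathcal I^j$ has $\mathbb P[\mathrm{Reg}\ge R]\ge0.7$.

**Part (iii).** Put $H'=\min\{T,KA\}/R\ge C_0$. If $N\le10^{-4}N_{\rm ex}$ and (11) fails, then $N\le H'/5000$. Take $\epsilon=1/2$. By (12), $m+1>H'/4$, so $(N+1)/m\le1/10$. By (13) and $\mathrm{Reg}\ge-2s$, some $\mathcal I^j$ has

$$\mathbb E[\mathrm{Reg}]\ge0.9\cdot\frac s2-0.1\cdot2s=\frac s4\ge\frac R2.\qquad∎$$

**Proof of Corollary 1.** For $R=\tilde\Theta(\sqrt A)$, the quantities $N_{\rm ex}$, $N_{\rm hp}$ and $N_{\rm pr}$ are $\tilde\Theta(A)$, $\tilde\Theta(A^{3/2})$ and $\tilde\Theta(A^{5/2})$. Theorems 1–4 give the first claim.

For the second claim, we may assume $A\le N=\tilde O(A)$. Take $R=A\sqrt{K/(10^4N)}=\tilde\Theta(A^{3/4})$. Then $KA^2/R^2=10^4N$, and the other two terms in the minimum defining $N_{\rm hp}$ are $\tilde\Omega(A^{5/4})$. So Theorem 4(ii) applies for large $A$. For proper learners, apply Theorem 4(i) with $R=A/C_0$, where $N_{\rm pr}\ge A^{3/2}$. ∎
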